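# The Optimal Depth for Emulating ReLU Networks by Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks that code information in firing times are a candidate model for low-power computation. Singh, Fono and Kutyniok showed that, under the Spike Response Model with linear response, they emulate a ReLU network of $L$ layers with $3L-2$ layers and about three times as many neurons. We determine the optimal number of layers. It is $\min\{L,2\}$ for input dimension at most two and $\min\{L,3\}$ in every higher dimension. Moreover, three layers realize exactly the piecewise linear functions, including all discontinuous ones. We also give an emulation with $L$ layers and about twice as many neurons. Its size is optimal up to a constant factor, and so is its depth among emulations of linear size.

**Keywords:** Expressivity, Spiking Neural Networks, ReLU Networks, Temporal Coding, Depth, Lower Bounds

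## 1. Introduction

In a spiking neural network (SNN), neurons communicate by short pulses. Under time-to-first-spike coding, every neuron fires once, and the time at which it does so represents a real number. The number of neurons then counts the spikes spent on an input, and the number of layers counts the firing events that must occur one after another. It is natural to ask how much of either resource an SNN needs to reproduce an artificial neural network (ANN).

Maass (1997) showed how weighted sums and sigmoidal networks can be simulated in temporal coding. Singh, Fono and Kutyniok (2023) studied exact emulation by *LSNNs*, that is, networks under the Spike Response Model with linear response. Their emulation theorem states that a ReLU-ANN $\Psi$ of depth $L$ and width $d$ is realized on a cube by an LSNN $\Phi$ with

$$L(\Phi)=3L-2,\qquad N(\Phi)=N(\Psi)+L(2d+3)-(2d+2), \tag{1}$$

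where $L(\cdot)$ counts layers and $N(\cdot)$ counts neurons. They proved that one layer cannot realize the ReLU function, and asked for lower bounds to accompany their constructions. Stanojevic et al. (2023) obtained a one-to-one conversion in a different model, in which an external input forces neurons to fire by a deadline.

Much of the later theory concerns positive weights. Neuman, Dold and Petersen (2024) derived approximation rates for such networks, starting from a neuron that approximates a minimum. Singh, Montúfar and Kutyniok (2026) described their polyhedral geometry. For signed weights, Dold, Elbrächter and Petersen (2026) bounded the number of causal pieces.

For ReLU-ANNs, the depth question was settled recently. Three layers, two of them hidden, represent every continuous piecewise linear function (Brunck et al., 2026; Zimmermann, 2026; Tallavarjula and Rastegar, 2026). Two layers fail already for $\max\{0,x_1,x_2\}$ (Mukherjee and Basu, 2017). Inserting this into (1) gives $\min\{3L-2,7\}$ spiking layers, which to our knowledge is the best bound available so far.

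**Contributions.** We work in the model and with the encoding of Singh et al. (2023).

- **Depth of the emulation.**
  - The optimal depth is $\min\{L,2\}$ for $d\le2$ inputs and $\min\{L,3\}$ for $d\ge3$ inputs. The lower bound places no restriction on the width, the weights or the continuity of the hidden neurons.
  - Three-layer LSNNs realize exactly the piecewise linear functions, continuous or not. For a ReLU-ANN, the size is linear in its number of activation regions.
- **Size of the emulation.**
  - Both quantities in (1) can be reduced at once, to $L$ layers and $L(2d+1)$ neurons.
  - For $d,L\ge2$, at least $N(\Psi)/4$ neurons are needed in the worst case, and linear size requires depth $\Omega(L)$. For fixed $d\ge 2$, we determine the trade-off between depth and size up to a constant factor in the exponent.

**Broader impact.** Our constructions use synaptic delays to decide which inputs act linearly on a neuron and which act nonlinearly. Delays have no essential role in the proof of (1), so the results point to a concrete use for this parameter.

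**Outline.** Section 2 fixes the model. Section 3 states the results and sketches the arguments, and Section 4 discusses their scope. Complete proofs are given in Appendix A.

## 2. Spiking neural networks

### 2.1 Spiking neurons with linear response

Write $\sigma(t)=\max\{0,t\}$. A synapse $(u,v)$ has a weight $w_{uv}\in\mathbb R$ and a delay $d_{uv}\ge0$. A non-input neuron $v$ has a threshold $\theta_v>0$. Its potential and firing time are

$$P_v(t)=\sum_u w_{uv}\,\sigma(t-t_u-d_{uv}),\qquad t_v=\min\{t:P_v(t)=\theta_v\}. \tag{2}$$

We require $\sum_u w_{uv}>0$, so that $t_v$ exists. This is the Spike Response Model (Gerstner, 1995) under Assumptions I and II of Singh et al. (2023). As there, a neuron fires when it reaches its threshold, even if the potential does not go on to exceed it.

An *LSNN* $\Phi$ consists of layers $0,\dots,K$ of sizes $N_0,\dots,N_K$, with synapses from each layer to the next. We put $L(\Phi)=K$ and $N(\Phi)=\sum_\ell N_\ell$.

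### 2.2 Realizations

Throughout, $X=[a,b]^d$ with $a<b$. On input $x\in X$, the $i$-th input neuron fires at $t_{\rm in}+x_i$. The input layer may also contain *auxiliary* neurons, whose firing times do not depend on $x$. They are counted in $N(\Phi)$. Like the construction behind (1), all our constructions use one auxiliary input, firing at $t_{\rm in}$. Our lower bounds allow any number.

We say that $\Phi$ *realizes* $f:X\to\mathbb R^m$ if there is $t_{\rm out}>t_{\rm in}$ such that, for all $x\in X$, its $k$-th output neuron fires at $t_{\rm out}+f_k(x)$.

A ReLU-ANN $\Psi$ of depth $L$ computes a composition $\mathcal R_\Psi$ of $L$ affine maps, with $\sigma$ applied componentwise between consecutive maps. The count $N(\Psi)$ includes inputs and outputs. *Width $d$* means that all layers have size $d$, so that $N(\Psi)=(L+1)d$. An *activation region* is the set of all $x\in X$ at which a prescribed set of hidden units, and no other, has positive preactivation.

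A function is *piecewise linear* (PWL) if its domain is a finite union of sets, each described by finitely many strict or weak affine inequalities, on each of which the function is affine. Continuous PWL functions are called CPWL.

## 3. Main results

### 3.1 The optimal depth and the functions expressed by LSNNs

**Theorem 1.** *Let $d,L\in\mathbb N$ and*

$$D(d,L)=\begin{cases}\min\{L,2\},& d\le2,\\ \min\{L,3\},& d\ge3.\end{cases}$$

*(a) For every ReLU-ANN $\Psi$ with $d$ inputs, depth $L$ and arbitrary layer sizes, some LSNN with $D(d,L)$ layers realizes $\mathcal R_\Psi$ on $X$.*

*(b) There is a ReLU-ANN of depth $L$ and width $d$ that no LSNN with fewer than $D(d,L)$ layers realizes on $X$.*

*Sketch of proof.* The upper bounds $3$ and $L$ are Theorems 2 and 3 below. In the plane, we show that two explicit families of single neurons, together with ridge functions, span all CPWL functions.

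For $d\ge3$, we move along a line on which three inputs advance at different positive speeds. Near a generic point of this line, a first-layer neuron can bend or jump along at most two planes, and causality restricts how these planes combine. We exhibit a linear functional that vanishes on all resulting functions. For a suitable target, it cannot vanish on the potential of the output neuron. ∎

In the plane, spiking networks thus need one layer fewer than ReLU-ANNs themselves. In any dimension, the next result shows that depth beyond three adds no new functions.

**Theorem 2.** *Let $f:X\to\mathbb R^m$.*

*(a) The following are equivalent: $f$ is PWL; some LSNN realizes $f$; some three-layer LSNN realizes $f$.*

*(b) If $f=\mathcal R_\Psi$ and $\Psi$ has $R$ activation regions with nonempty interior, then three layers and $(m+1)(R+3)+d+2$ neurons suffice.*

*(c) A maximum of $n$ affine functions is realized by a two-layer LSNN with $n+2$ hidden neurons.*

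*Sketch of proof.* Let inhibitory spikes of weight $-1$ arrive at times $g_1,\dots,g_n$. Let an excitatory spike of weight $n$, encoding their mean, arrive much earlier. With a suitable threshold, the potential minus the threshold equals

$$\sum_i(t-g_i)-\sum_i\sigma(t-g_i)=-\sum_i\sigma(g_i-t).$$

This first vanishes at $t=\max_i g_i$. Writing $\mathcal R_\Psi$ as a difference of convex functions gives (b). A variant of this neuron tests membership in a closed polyhedron, which gives (a). ∎

*Remark.* For continuous $f$, the existence of a three-layer LSNN also follows from Theorem 3 below combined with Brunck et al. (2026). Our proof does not use their theorem. It additionally yields the size bound and the discontinuous case.

### 3.2 Bounds on the size of LSNNs for expressing ReLU-ANNs

The number $R$ can be exponential in $L$. If the depth is kept, linear size suffices.

**Theorem 3.** *Let $\Psi$ be a ReLU-ANN of depth $L$ with $d$ inputs and $m$ outputs. Then $\mathcal R_\Psi$ is realized on $X$ by an LSNN $\Phi$ with*

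$$L(\Phi)=L,\qquad N(\Phi)\le 2N(\Psi)-d-m+L.$$

*For width $d$, the bound equals $L(2d+1)$. If synapses may skip layers, $L$ layers and $N(\Psi)+1$ neurons suffice.*

*Sketch of proof.* Delaying a single input makes a neuron compute a nonzero multiple of a prescribed ReLU unit plus an affine term. A second neuron carries that term, and the next layer subtracts it. ∎

Compared with (1), this saves $2(L-1)$ layers and $(L-1)(d+2)$ neurons. The next theorem shows how much room is left.

**Theorem 4.** *Let $d,L\ge2$.*

*(a) For $3\le K\le L$, every ReLU-ANN of depth $L$ and width $d$ is realized on $X$ by an LSNN with at most $K$ layers and at most $3Kd\,2^{5dL/K}$ neurons.*

*(b) There is a ReLU-ANN $\Psi$ of depth $L$ and width $d$ such that every LSNN $\Phi$ realizing it on $X$ has $N(\Phi)\ge N(\Psi)/4$. If $L(\Phi)\le K\le L$, then also*

$$N(\Phi)\ge \tfrac K6\,d^{L/(3K+3)}.$$

*Sketch of proof.* For (a), apply Theorem 2(b) to blocks of layers. For (b), take a network that has full rank somewhere and has $d^{L-1}$ pieces along a line. The first property forces every spiking layer to contain at least $d$ neurons. The second forces the product of the layer sizes to be large. ∎

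For fixed $d\ge2$ and $3\le K\le L$, the worst-case size at depth $K$ is therefore $K\,2^{\Theta(L/K)}$, up to a constant factor. Moreover, for the network in (b), the bound $N(\Phi)\le C\,N(\Psi)$ forces $L/L(\Phi)$ to be bounded in terms of $C$ alone.

## 4. Discussion

Theorem 1 replaces the depth in (1) by its exact value for all $d$ and $L$, and Theorem 2 identifies the function class of the model. The comparison with ReLU-ANNs depends on the dimension. One hidden spiking layer realizes every convex CPWL function and every planar CPWL function. From dimension three on, it still misses a ReLU-ANN with only three hidden units.

**Limitations.** We do not determine the best constant in the size bound, which for large $d$ and $L$ lies between $1/4$ and $2$. The exponents in Theorem 4 also differ in their dependence on $d$.

All results concern noise-free neurons with unrestricted real parameters. In Theorem 2, some potentials reach the threshold without crossing it, so small parameter errors can cause large output errors. The neurons used for Theorem 3 and for the planar case cross their thresholds with positive slope. We do not address training.

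## Appendix A. Proofs

**Outline.** Section A.1 collects facts about single neurons. Sections A.2–A.4 contain the constructions. Section A.5 proves the depth lower bound and completes Theorem 1. Section A.6 proves Theorem 4.

### A.1 A calculus for spiking neurons

Consider a neuron $v$ with threshold $\theta$, weights $w_j$ and arrival times $r_j=t_{u_j}+d_{u_jv}$. Put

$$q_j=P_v(r_j)-\theta=\sum_{i:\,r_i<r_j}w_i(r_j-r_i)-\theta. \tag{3}$$

The *causal set* of $v$ is $I=\{k:r_k<t_v\}$.

**Lemma 5.** *We have*

$$I=\{k:\ q_j<0\text{ for all $j$ with }r_j\le r_k\},\qquad t_v=\frac{\theta+\sum_{i\in I}w_ir_i}{\sum_{i\in I}w_i}.$$

*In particular, $t_v$ is a PWL function of the arrival times.*

*Proof.* The potential is zero up to the first arrival and affine between consecutive arrivals. Hence it stays below $\theta$ on $(-\infty,r_k]$ if and only if it is below $\theta$ at all arrival times up to $r_k$. This describes $I$.

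Between the last arrival in $I$ and $t_v$, the potential equals $\sum_{i\in I}w_i(t-r_i)$ and rises to $\theta$. Its slope is therefore positive, and solving for $t_v$ gives the formula. Finally, once the signs of all $r_i-r_j$ are fixed, the $q_j$ are affine, and their signs determine $I$. ∎

We say that a neuron *carries* $g:X\to\mathbb R$, with reference time $T$, if it fires at $T+g(x)$ for all $x\in X$. A *clock* is a neuron carrying the zero function. The auxiliary input is a clock.

**Lemma 6.** *Let neurons $u_i$ carry bounded functions $g_i$. Choose a set $E$ of indices and real numbers $c,w_i,\delta_i$ with $\sum_{i\in E}w_i>0$ and $\sum_iw_i>0$. Put*

$$Q(t,x)=c+\sum_{i\in E}w_i\,(t-g_i(x))+\sum_{i\notin E}w_i\,\sigma(t-g_i(x)-\delta_i).$$

*Then $Q(\cdot,x)$ has a smallest zero $g(x)$, and $g$ is bounded. For every sufficiently large $T$, one neuron with presynaptic neurons $u_i$ carries $g$ with reference time $T$.*

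*Proof.* Let $|g_i|\le B$, let $T_i$ be the reference time of $u_i$, and put $\alpha=\sum_{i\in E}w_i$. Choose $M\ge2B+\max_i|\delta_i|$ so large that

$$\theta:=\alpha M-c>2B\sum_{i\in E}|w_i|.$$

Use the weights $w_i$ and the threshold $\theta$. Take the delay $T-T_i-M$ for $i\in E$ and $T-T_i+\delta_i$ otherwise. These delays are nonnegative for large $T$.

For $t\ge B-M$, all spikes from $E$ have arrived by time $T+t$. Thus $P_v(T+t)-\theta=Q(t,x)$ in this range.

For $t\le B-M$, the spikes outside $E$ contribute nothing, and $P_v(T+t)\le2B\sum_{i\in E}|w_i|<\theta$. In this range $Q$ has slope $\alpha>0$, and $Q(B-M,x)<0$. Hence $Q$ is negative there as well.

Consequently $P_v(T+\cdot)-\theta$ and $Q(\cdot,x)$ have the same zeros. Since $\sum_iw_i>0$, the function $Q$ is positive for large $t$, uniformly in $x$. So the smallest zero exists and is bounded. ∎

As $T$ may be any large number, all neurons of a layer can share a reference time. Unused synapses get weight zero. By an *affine expression* in $g_1,\dots,g_n$ we mean a function $c_0+\sum_ic_ig_i$ with arbitrary real coefficients.

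**Lemma 7.** *Suppose that a clock and neurons carrying bounded functions $g_1,\dots,g_n$ are available. Let $z=c_0+\sum_ic_ig_i$.*

*(a) One further neuron can carry $z$. In particular, it can be a clock.*

*(b) One further neuron can carry a function $g$ such that $\sigma(z)=\lambda g+z'$, where $\lambda\in\mathbb R$ and $z'$ is an affine expression in the $g_i$.*

Part (a) is the affine neuron of Maass (1997) and Singh et al. (2023).

*Proof.* (a) Put all indices in $E$. Give $g_i$ the weight $c_i$ and the clock the weight $1-\sum_{i\ge1}c_i$. With $c=-c_0$ we get $Q=t-z$.

(b) If $c_1=\dots=c_n=0$, take $\lambda=0$. Otherwise pick $j\ge1$ with $c_j\ne0$. The affine expression $A=g_j-z/c_j$ does not involve $g_j$. Producing $t-A$ as in (a) from the other neurons, we may apply Lemma 6 to

$$Q=t-A+\sigma(t-g_j).$$

Its only zero is $g=A-\frac12\sigma(-z/c_j)$. If $c_j<0$, then $\sigma(z)=2|c_j|(A-g)$. If $c_j>0$, then $\sigma(z)=z+2c_j(A-g)$. ∎

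### A.2 Realizing ReLU networks at the same depth

**Proof of Theorem 3.** We maintain the following property for $\ell=0,\dots,L-1$. Layer $\ell$ of $\Phi$ contains a clock, and every output of layer $\ell$ of $\Psi$ is an affine expression in the functions carried by layer $\ell$ of $\Phi$. This holds for $\ell=0$.

If it holds for some $\ell\le L-2$, then each preactivation $z$ in layer $\ell+1$ of $\Psi$ is such an expression. For each $z$, place two neurons in layer $\ell+1$ of $\Phi$, carrying $g$ and $z'$ from Lemma 7(b). Add a clock. The property now holds for $\ell+1$.

The output layer is given by Lemma 7(a). We have used $d$ inputs, $m$ outputs, $L$ clocks and two neurons for each of the $N(\Psi)-d-m$ hidden units.

If synapses may skip layers, use affine expressions in the functions carried by all layers built so far. Then $z'$ needs no neuron of its own, and the input clock serves every layer. This leaves $N(\Psi)+1$ neurons. ∎

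### A.3 Realizing piecewise linear functions with three layers

**Proof of Theorem 2.**

**Step 1: Maxima.** Let $g_1,\dots,g_n$ be affine functions on $X$ with mean $\bar g$. Let the first layer carry these $n+1$ functions and a clock. Choose $C>\max_i\sup_Xg_i$. Apply Lemma 6, with $E$ consisting of the neuron carrying $\bar g$, to

$$Q=n(t-\bar g)-\sum_i\sigma(t-g_i)+\sigma(t-C)=-\sum_i\sigma(g_i-t)+\sigma(t-C).$$

The term $\sigma(t-C)$ comes from the clock, and the weights sum to $1$. We have $Q<0$ for $t<\max_ig_i$ and $Q=0$ at $t=\max_ig_i$. This proves (c).

**Step 2: ReLU networks.** We use the standard decomposition into convex functions (see Zhang, Naitzat and Lim, 2018). Consider the differences $p-q$ of continuous convex functions on $X$ that are affine on each activation region of $\Psi$. They form a vector space containing the affine functions.

If a preactivation has the form $z=p-q$, then $\sigma(z)=\max\{p,q\}-q$. The function $\max\{p,q\}=q+\sigma(z)$ is convex and affine on each region. By induction over the layers, every output has the form $f_k=p_k-q_k$. Adding $\sum_{j\ne k}q_j$ to both terms, we may assume that all $q_k$ equal one function $q$.

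Activation regions are convex, so the $R$ regions with nonempty interior have dense union in $X$. A convex function dominates every affine function with which it agrees on an open set. Hence each of $p_1,\dots,p_m,q$ is a maximum of $R$ affine functions.

By Step 1, these maxima and a clock are carried by a second layer of $m+2$ neurons, after a first layer of $(m+1)(R+1)+1$ neurons. The third layer forms the differences by Lemma 7(a). Adding $d+1$ inputs and $m$ outputs gives (b).

**Step 3: Polyhedra.** Let $A,h_1,\dots,h_k$ be affine, and let $S=\{x\in X:h_i(x)\le0\text{ for all }i\}$. Put $g_0=A$ and $g_i=A+h_i$, and let $\bar g$ be the mean of $g_0,\dots,g_k$. The first layer carries these functions and a clock. For $C>\max_i\sup_X g_i$, consider

$$\begin{aligned}Q&=(k+1)(t-\bar g)-2\sigma(t-g_0)-\sum_{i=1}^k\sigma(t-g_i)+2\sigma(t-C)\\&=-|t-A|-\sum_{i=1}^k\sigma(A+h_i-t)+2\sigma(t-C).\end{aligned}$$

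The weights sum to $1$. For $t\le C$ we have $Q\le0$, with equality exactly when $t=A(x)$ and $x\in S$. For $t\ge C$ we have $Q=t+A-2C$.

By Lemma 6, a second-layer neuron carries the function $G_A$ that equals $A$ on $S$ and $2C-A$ elsewhere. Repeat the construction with $0$ in place of $A$, using one sufficiently large $C$ for both. Then

$$A\,\mathbf 1_S=\tfrac12\,(A+G_A-G_0). \tag{4}$$

The second layer can also carry $A$ and a clock.

**Step 4: PWL functions.** We decompose into polyhedra, as Khalife, Cheng and Basu (2024) do for threshold networks. Let $f$ be PWL, and partition $X$ by the signs of all affine functions used to describe its pieces. The indicator of a cell is a product of factors $\mathbf 1_{\{h\le0\}}$ and $1-\mathbf 1_{\{h\le0\}}$. Expanding these products writes each $f_k$ as a finite sum of functions $A\mathbf 1_S$ as in Step 3. By (4) and Lemma 7(a), a third layer realizes $f$.

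Conversely, compositions of PWL maps are PWL. Hence Lemma 5 shows that every realization is PWL, as already observed by Singh et al. (2023). ∎

### A.4 Realizing planar CPWL functions with two layers

We use the theorem of Wang and Sun (2005): *every CPWL function $\mathbb R^d\to\mathbb R$ is a finite linear combination of maxima of at most $d+1$ affine functions.*

**Proposition 8.** *For $d\le2$, every CPWL map $\mathbb R^d\to\mathbb R^m$ is realized on $X$ by a two-layer LSNN.*

*Proof.* By Lemma 7(a), it suffices to write each scalar CPWL function on $X$ as a linear combination of functions carried by first-layer neurons. By Lemma 7, this is possible for $A$ and $\sigma(A)$ whenever $A$ is affine. Hence it is possible for every CPWL function of one linear form. This settles $d=1$. Let $d=2$.

**Step 1: Reduction to homogeneous functions.** Write

$$\max\{A_0,A_1,A_2\}=A_0+\max\{0,A_1-A_0,A_2-A_0\}.$$

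If the two differences have linearly dependent gradients, the last term is a function of one linear form. Otherwise it is a translate of a positively homogeneous CPWL function. By the theorem of Wang and Sun, it suffices to treat such translates.

For $w,\gamma>0$, let $G_{w,\gamma}(x)$ and $H_w(x)$ be the zeros in $t$ of

$$(t-x_2)+(\gamma-1)\sigma(t)+w\,\sigma(t-x_1)\quad\text{and}\quad t+w\,\sigma(t-x_1)+w\,\sigma(t-x_2),$$

respectively. Both expressions have only positive slopes in $t$, so their zeros are unique and are positively homogeneous CPWL functions of $x$.

By Lemma 6, every translate of $G_{w,\gamma}$ or $H_w$ is carried by a first-layer neuron. For $G_{w,\gamma}$ the set $E$ consists of the second input, and for $H_w$ it consists of the clock. The translation is absorbed by $c$ and the $\delta_i$.

Let $V$ be the span of all $G_{w,\gamma}$, all $H_w$ and all $\sigma(\lambda)$ with $\lambda$ linear. It remains to show that $V$ contains every positively homogeneous CPWL function $h$.

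**Step 2: The odd part.** Put $u_h(s)=h(1,s)-h(-1,-s)$. Let $\mu_h=u_h''$ be the finitely supported measure that records the changes of slope of $u_h$. The slope of $u_h$ is $h(0,1)-h(0,-1)$ near both $+\infty$ and $-\infty$, so $\mu_h$ has total mass zero.

We claim that $\{\mu_g:g\in V\}$ contains every finitely supported measure of mass zero. The linear functionals on finitely supported measures are the maps $\mu\mapsto\int F\,d\mu$ with arbitrary $F:\mathbb R\to\mathbb R$. It therefore suffices to show that $F$ is constant whenever $\int F\,d\mu_g=0$ for all $g\in V$.

Take $g=G_{w,\gamma}$. Then $t=g(1,s)$ and $t'=-g(-1,-s)$ satisfy

$$s=t+(\gamma-1)\sigma(t)+w\sigma(t-1),\qquad s=t'-(\gamma-1)\sigma(-t')-w\sigma(1-t').$$

As a function of $s$, the number $t$ has slopes $1,\frac1\gamma,\frac1{\gamma+w}$ with breakpoints $0,\gamma$. Likewise, $t'$ has slopes $\frac1{\gamma+w},\frac1{1+w},1$ with breakpoints $-w,1$. In terms of divided differences,

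$$\begin{aligned}0=\int F\,d\mu_g&=\big(F[-w,\gamma]-F[0,\gamma]\big)-\big(F[-w,1]-F[0,1]\big)\\&=-w\,\big(F[-w,0,\gamma]-F[-w,0,1]\big).\end{aligned}$$

Thus $F$ agrees on $\{-w\}\cup[0,\infty)$ with a polynomial of degree at most two. This polynomial is determined on $[0,\infty)$, so it does not depend on $w$. Hence $F(s)=c_0+c_1s+c_2s^2$ on all of $\mathbb R$.

Now take $g=H_w$ and put $\nu=w/(1+w)$. Solving the defining equation gives

$$g(1,s)=\min\{0,\nu s\},\qquad -g(-1,-s)=\max\Big\{\nu,\ \frac{\nu(1+s)}{1+\nu},\ \nu s\Big\}.$$

So $u_g$ has slopes $\nu,0,\frac\nu{1+\nu},\nu$ with breakpoints $0,\nu,1/\nu$. Therefore

$$0=-\nu F(0)+\frac{\nu}{1+\nu}F(\nu)+\frac{\nu^2}{1+\nu}F(1/\nu)=c_1\nu+c_2(\nu^2-\nu+1).$$

This holds for every $\nu\in(0,1)$, so $c_1=c_2=0$. The claim follows.

**Step 3: The even part.** Subtracting an element of $V$ from $h$, we may assume that $\mu_h=0$. Subtracting a linear function, we may further assume that $u_h=0$. Then $h(x)=|x_1|\,h(1,x_2/x_1)$ for $x_1\ne0$.

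Write $h(1,s)=\alpha+\beta s+\sum_k\alpha_k|s-s_k|$. For $x_1\neq0$ we obtain

$$h(x)=\alpha|x_1|+\beta\operatorname{sgn}(x_1)\,x_2+\sum_k\alpha_k|x_2-s_kx_1|.$$

Continuity across $x_1=0$ forces $\beta=0$. Hence $h\in V$. ∎

### A.5 Lower bounds on the depth

Let $o$ be the centre of $X$. For $d\ge3$, introduce the coordinates $y_i=(x_i-o_i)/i$ for $i=1,2,3$, with mean $\bar y$. Define

$$f^\ast=\sigma\big(\min\{y_2,y_3\}-\bar y\big)=\sigma\big(\sigma(y_2-\bar y)-\sigma(y_2-y_3)\big). \tag{5}$$

The second expression is a ReLU-ANN of depth three.

**Proposition 9.** *No two-layer LSNN realizes $f^\ast$ on $X$.*

We fix $x_4,\dots,x_d$, which turns these inputs into auxiliary ones. We call the remaining three input spikes *data spikes* and work with $y\in\mathbb R^3$ near $0$.

Let $\mathbf 1=(1,1,1)$ and $\Pi=\{\eta\in\mathbb R^3:\eta_1+\eta_2+\eta_3=0\}$. Put

$$\rho_1=(2,-1,-1),\qquad\rho_2=(-1,2,-1),\qquad\rho_3=(-1,-1,2).$$

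For a function $\varphi$ on $\Pi$, let $\varphi(\rho_i+)$ and $\varphi(\rho_i-)$ be its two one-sided limits at $\rho_i$ along the circle about the origin.

A *cone* is a finite intersection of open or closed half-planes of $\Pi$ bounded by lines through the origin. For a cone $C$, define

$$J_i(C)=\mathbf 1_C(\rho_i+)+\mathbf 1_C(\rho_i-)-\mathbf 1_C(\rho_i)+\mathbf 1_C(-\rho_i).$$

Call $C$ *balanced* if $J_1(C)=J_2(C)=J_3(C)$. Each $J_i$ is additive over disjoint unions, and $J_i(\Pi)=2$. An open half-plane has $J_i=1$, whether $\rho_i$ lies inside it, on its boundary or outside its closure. Hence $\Pi$, all open and closed half-planes, and all lines through the origin are balanced.

**Lemma 10.** *Let $v$ be a first-layer neuron, let $\tau\in\mathbb R$, and put $h=\sigma(\tau-t_v)$. For all but finitely many points $p=s\mathbf 1$, there is a finite partition of $\Pi$ into balanced cones such that $\eta\mapsto h(p+\eta)$ is affine on each cone near $0$.*

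*Proof.* Add to $v$ an auxiliary spike of weight zero arriving at time $\tau$. The causal set then also determines whether $t_v\le\tau$. By Lemma 5, $h$ is affine on any set on which the causal set is constant.

**Step 1: Choice of $p$.** Along $y=s\mathbf 1$, the data arrival times move with speeds $1,2,3$, and all other arrival times are constant. We discard the finitely many $s$ at which a data spike arrives simultaneously with another spike. Each $q_j$ from (3) is a CPWL function of $s$. We also discard its breakpoints and isolated zeros.

Near a remaining point $p$, the order of the arrivals is fixed and every $q_j$ is affine in $y$. If $q_j(p)\ne0$, then $q_j$ has constant sign near $p$. If $q_j(p)=0$, we call $j$ *critical*. In that case $q_j$ vanishes along the diagonal near $p$.

**Step 2: The critical forms.** Balance is invariant under permutations of the coordinates. We may thus relabel so that the data spikes arrive in the order $1,2,3$, with speeds $e_1,e_2,e_3>0$. Put $z_i=e_iw_i$.

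Let $k=k(j)$ be the number of data spikes arriving no later than $r_j$. By (3), $q_j$ depends only on $y_1,\dots,y_k$, and for $i<k$ the coefficient of $y_i$ is $-z_i$. For $k\ge1$, the coefficient of $y_k$ is

$$\begin{cases}-z_k,&\text{if $j$ is auxiliary},\\ e_k\cdot(\text{slope of $P_v$ just before }r_k),&\text{if $j$ is the $k$-th data spike}.\end{cases} \tag{6}$$

If $j$ is critical, the coefficients sum to zero. Hence $q_j(p+\eta)=D_{k(j)}(\eta)$ for small $\eta\in\mathbb R^3$, where

$$D_0=D_1=0,\qquad D_2=z_1(\eta_2-\eta_1),\qquad D_3=z_1(\eta_3-\eta_1)+z_2(\eta_3-\eta_2).$$

By Lemma 5, the causal set near $p$ is determined by the signs of $D_2$ and $D_3$. If the sign of one of these forms suffices, we use the partition of $\Pi$ by that sign, which is balanced. Assume from now on that neither suffices.

**Step 3: Restrictions from causality.** We have $z_1\neq0$, since otherwise $D_2=0$. We have $z_1+z_2\ne0$, since otherwise $D_3=D_2$. Moreover, some critical $j$ has $k(j)=2$.

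The coefficient of $y_2$ in this $q_j$ is $z_1\ne-z_2$. By (6), $j$ is the second data spike. At $p$, the potential therefore equals $\theta$ at time $r_2$, with left slope $z_1/e_2$ and right slope $(z_1+z_2)/e_2$.

If $z_1<0$, the potential exceeds $\theta$ at the preceding arrival time. If $z_1+z_2>0$, it exceeds $\theta$ at the following arrival time. Both arrival times exist, because $r_1<r_2<r_3$. In either case the strict inequality persists near $p$, so the causal set contains no spike arriving after $r_2$. It is then determined by the sign of $D_2$, contrary to our assumption. We conclude that

$$z_1>0>z_1+z_2.$$

**Step 4: The partition.** On the closed half-plane $\{\eta_2\ge\eta_1\}$ we have $D_2\geq 0$, so the neuron fires by time $r_2$. Its causal set then depends only on the $q_j$ with $k(j)\le1$. These have constant signs, so $h$ is affine there near $0$.

On the open half-plane $U=\{\eta_1>\eta_2\}$, the causal set depends only on whether $D_3\ge0$. Put $\kappa=-(z_1+z_2)/z_1>0$. Since $D_3=z_1\big(\kappa(\eta_2-\eta_3)-(\eta_1-\eta_2)\big)$, we have

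$$C:=U\cap\{D_3\ge0\}=\{0<\eta_1-\eta_2\le\kappa(\eta_2-\eta_3)\}.$$

Points of $C$ have three distinct coordinates, so $C$ contains no $-\rho_i$. At $\rho_1,\rho_2,\rho_3$, the pair $(\eta_1-\eta_2,\eta_2-\eta_3)$ equals $(3,0)$, $(-3,3)$ and $(0,-3)$. Hence no $\rho_i$ lies in the closure of $C$.

It follows that $J_i(C)=0$ and $J_i(U\setminus C)=1$ for all $i$. The cones $\Pi\setminus U$, $C$ and $U\setminus C$ form the required partition. ∎

**Proof of Proposition 9.** Suppose that a two-layer LSNN with output neuron $\omega$ realizes $f^\ast$. Consider the gap between its threshold and its potential at time $t_{\rm out}$:

$$H(y)=\theta_\omega-\sum_vw_{v\omega}\,\sigma\big(t_{\rm out}-d_{v\omega}-t_v(y)\big).$$

The potential first reaches $\theta_\omega$ at $t_{\rm out}+f^\ast(y)$. It is Lipschitz in time with constant $M=\sum_v|w_{v\omega}|$. Therefore

$$H=0\ \text{ where }f^\ast=0,\qquad 0<H\le Mf^\ast\ \text{ where }f^\ast>0. \tag{7}$$

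Choose $p=s\mathbf 1$ near $0$ such that Lemma 10 applies to all summands. For each $\eta\in\Pi$, the function $r\mapsto H(p+r\eta)$ is affine for small $r>0$. Denote its slope by $\hat H(\eta)$. By the lemma, $\hat H$ is a finite sum of functions $\lambda\mathbf 1_C$ with $\lambda$ linear and $C$ balanced.

Define the linear functional

$$\mathcal I(\varphi)=\sum_{i=1}^3\big(\varphi(\rho_i+)+\varphi(\rho_i-)-\varphi(\rho_i)-\varphi(-\rho_i)\big).$$

For balanced $C$,

$$\mathcal I(\lambda\mathbf 1_C)=\sum_iJ_i(C)\lambda(\rho_i)=J_1(C)\,\lambda(\rho_1+\rho_2+\rho_3)=0.$$

Hence $\mathcal I(\hat H)=0$.

On the other hand, $f^\ast(p+\eta)=\sigma(\min\{\eta_2,\eta_3\})$ for $\eta\in\Pi$. By (7), $\hat H$ vanishes on the open set $\{\min\{\eta_2,\eta_3\}<0\}$, which contains $\rho_1,\rho_2,\rho_3,-\rho_2,-\rho_3$. Thus $\mathcal I(\hat H)=-\hat H(-\rho_1)$.

Finally, $f^\ast(p-r\rho_1)=r$, so (7) gives $0<H(p-r\rho_1)\le Mr$ for small $r>0$. An affine function of $r$ with this property has positive slope. Hence $\mathcal I(\hat H)<0$, a contradiction. ∎

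**Proof of Theorem 1.** Part (a) follows from Theorem 2, Theorem 3 and Proposition 8. For $L=1$, part (b) is trivial.

Let $L\ge2$. One layer cannot realize $\sigma(x_1-o_1)$. This is due to Singh et al. (2023), and we include a short argument. Fix the other inputs, and let $w$ and $\delta$ be the weight and delay of the first one. The potential at $t_{\rm out}$ equals the threshold for all $x_1\in[a,o_1]$. Hence $w\,\sigma(t_{\rm out}-t_{\rm in}-x_1-\delta)$ is constant on this interval, so $w=0$ or $t_{\rm out}\le t_{\rm in}+a+\delta$. In both cases, the potential up to time $t_{\rm out}$ does not depend on $x_1\in[a,b]$. The neuron then fires at $t_{\rm out}$ also for $x_1=b$, a contradiction.

Let $L,d\ge3$. Proposition 9 excludes two layers for $f^\ast$. It excludes one layer as well, since appending a neuron with a single positive synapse only shifts the output time.

Both target functions are nonnegative. Their networks can therefore be extended to depth $L$ by identity layers, and to width $d$ by zero units. ∎

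### A.6 The trade-off between depth and size

**Proof of Theorem 4(a).** Put $k=\lfloor(K-1)/2\rfloor$, so that $k\ge K/4$. Split the $L-1$ hidden layers into $k$ consecutive blocks, each with at most $h=\lceil(L-1)/k\rceil\le5L/K$ layers. Each block computes a map $\mathbb R^d\to\mathbb R^d$. On a cube containing its possible inputs, it has at most $2^{dh}$ activation regions.

Apply Steps 1 and 2 of Section A.3 to each block, omitting the third layer. The outputs of a block are affine expressions in its maxima, so the following affine layer can use them directly.

Each block costs two layers and at most $(d+1)(2^{dh}+2)+2\le5d\,2^{dh}$ neurons. The input and output layers add $2d+1\le d\,2^{dh}$ neurons. In total there are $2k+1\le K$ layers and at most $(5k+1)d\,2^{dh}\le3Kd\,2^{5dL/K}$ neurons. ∎

**Proof of Theorem 4(b).** We adapt the sawtooth argument of Montúfar et al. (2014) and Telgarsky (2016). Counting pieces after fixing the order of the spikes also appears in Dold et al. (2026), for networks without delays.

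**Step 1: The target.** By an affine change in the first layer of $\Psi$, it suffices to describe the target on $[0,1]^d$. Here $\mathbf 1$ denotes the all-ones vector in $\mathbb R^d$.

Let $\beta_i=(i-1)/d$ and $c=d\,(1,-2,2,-2,\dots)^T\in\mathbb R^d$. On $[0,1]$ we have

$$\zeta(s):=\sum_ic_i\,\sigma(s-\beta_i)=\operatorname{dist}(ds,2\mathbb Z).$$

Let $\Psi$ compute the $(L-1)$-fold iterate of

$$F_\varepsilon(x)=(\mathbf 1c^T+\varepsilon\,\mathrm{Id})\,\sigma(x-\beta).$$

This network has depth $L$ and width $d$.

For $\varepsilon=0$ we have $F_0(s\mathbf 1)=\zeta(s)\mathbf 1$. Along the diagonal, the first output is thus $\operatorname{dist}(d^{L-1}s,2\mathbb Z)$, which alternates between $0$ and $1$ at the points $j/d^{L-1}$. Moreover, $\zeta$ has a fixed point $s^\ast>\beta_d$, namely $1$ for odd $d$ and $d/(d+1)$ for even $d$. At $s^\ast\mathbf 1$, all preactivations are positive.

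Fix $\varepsilon>0$ so small that these preactivations remain positive, the alternating values move by less than $1/3$, and $\mathbf 1c^T+\varepsilon\,\mathrm{Id}$ is invertible. Then $\mathcal R_\Psi$ has at least $d^{L-1}$ affine pieces along the diagonal. Near $s^\ast\mathbf 1$ it is an invertible affine map, so its image has nonempty interior.

**Step 2: Layer sizes.** Let $\Phi$ realize $\mathcal R_\Psi$ with layer sizes $N_0,\dots,N_k$. For each $\ell$, the output is a PWL function of the firing times in layer $\ell$. Its image therefore lies in finitely many affine subspaces of dimension at most $N_\ell$. Hence $N_\ell\ge d$ for all $\ell$.

**Step 3: Counting pieces.** Consider an open interval of the diagonal on which the $n=N_{\ell-1}$ firing times of layer $\ell-1$ are affine. Fix a neuron of layer $\ell$.

The differences $r_i-r_j$ have at most $\binom n2$ isolated zeros in total. Each $q_j$ is continuous with at most $n$ pieces, and its breakpoints are among those zeros. Each piece that does not vanish identically contains at most one zero of $q_j$. After removing at most $\binom n2+n^2\le2n^2-1$ points, all signs in Lemma 5 are constant on each remaining interval. The firing time is affine there.

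Layer $\ell$ thus multiplies the number of intervals by at most $1+N_\ell(2n^2-1)\le2N_{\ell-1}^2N_\ell$. By Step 1, $d^{L-1}\le\prod_{\ell=1}^k2N_{\ell-1}^2N_\ell$. Multiplying by $d^3\le2N_0N_k^2$ gives

$$d^{L+2}\le\prod_{\ell=0}^k2N_\ell^3. \tag{8}$$

**Step 4: The two bounds.** The ratio $n/\ln(2n^3)$ is increasing on the integers $n\ge2$. With Step 2 and (8), we obtain

$$N(\Phi)\ge\frac d{\ln(2d^3)}\sum_{\ell=0}^k\ln(2N_\ell^3)\ge\frac{d(L+2)\ln d}{\ln(2d^3)}\ge\frac{(L+2)d}4\ge\frac{N(\Psi)}4.$$

Now let $k\le K\le L$. Put $u=k+1$, $U=K+1$ and $A=\frac13(L+2)\ln d$. By (8) and the inequality of arithmetic and geometric means,

$$N(\Phi)\ge2^{-1/3}\,u\,e^{A/u}.$$

The function $ue^{A/u}$ decreases on $(0,A]$, and its minimum on $(0,\infty)$ is $eA$. If $U\le A$, then $ue^{A/u}\ge Ue^{A/U}$. If $U>A$, then

$$ue^{A/u}\ge eA\ge Ae^{A/U}\ge\tfrac{\ln2}3\,Ue^{A/U},$$

because $U\le L+2$. Since $2^{-1/3}\ln2/3>1/6$, both cases give $N(\Phi)\ge\frac K6\,d^{L/(3K+3)}$. ∎
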